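# Random Sections and Neighbourhoods of Convex Bodies under Linear Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\mathbb R^N$ be a symmetric convex body and let $T$ be a linear contraction. We prove two exact comparison theorems. First, the expectation of every intrinsic volume of a Haar random central section, of any dimension, is no larger for $TK$ than for $K$. Second, $\mu(TK+rB_2^N)\le\mu(K+rB_2^N)$ for every rotation invariant measure $\mu$, and the support function of $TK\cap rB_2^N$ in a uniform random direction is stochastically dominated by that of $K\cap rB_2^N$. Consequently, among symmetric bodies with a prescribed $k$-codimensional section, long orthogonal cylinders are extremal for all expected intrinsic volumes of random sections of every codimension $m>k$. We also bound the diameter of these sections, for $m\ge k$, by the Gaussian width of the prescribed section, with no dependence on $N$.

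## 0 Introduction

Much of Asymptotic Convex Geometry rests on comparison inequalities. They say that a random quantity attached to a convex body decreases when the body is contracted, and so they reduce estimates for general bodies to computations for simple ones. Such inequalities are classical for random projections. For random central sections one has instead relied on covering and concentration arguments, which lose constants in the radius or in the dimension.

A basic example is the principle that one small section forces most sections to be small. It was developed in [LT], [GMT] and [V]. Litvak, Pajor and Tomczak-Jaegermann [LPT] proved the following form of it. Suppose that $K\subset\mathbb R^N$ is a symmetric convex body and $\operatorname{diam}(K\cap E_0)\le 2a$ for a subspace $E_0$ of codimension $k$. Then a random subspace $E$ of codimension $m>k$ satisfies
$$\operatorname{diam}(K\cap E)\le a\big(C\sqrt{N/m}\big)^{m/(m-k)}\tag{0.1}$$
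with probability at least $1-2e^{-m/2}$. Recently Guédon, Litvak, Tatarko and Vritsiou [GLTV] obtained a polynomial dependence on $m/(m-k+1)$, also for non-symmetric bodies. Their bound involves the *projection* of $K$ onto $E_0$, which can be arbitrarily larger than the section.

One may ask whether an exact inequality lies behind this principle. The natural candidate for the worst body with a given section is the cylinder $E_0^\perp+(K\cap E_0)$. It need not contain $K$, but it is the limit of the bodies obtained by stretching $K$ along $E_0^\perp$. We are thus led to a more basic question: do random sections of a symmetric convex body decrease under linear contractions? We show that they do, with constant one, when their size is measured by the expectation of any intrinsic volume.

The closest earlier results are endpoint cases of ours. The Sudakov–Fernique inequality shows that contractions decrease the mean width. Paouris and Pivovarov [PP] proved that linear contractions decrease all intrinsic volumes. Anderson [A] showed that they decrease the Gaussian measure of a symmetric convex set, and Fefferman, Jodeit and Perlman [FJP] extended this to all rotation invariant measures, which settles the case of the expected volume of a section. Mourtada [Mo] has characterized small ball probabilities, intrinsic volumes and radii of random sections up to universal constants, and has derived a comparison inequality of that precision for non-linear contractions.

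The paper is organized in three sections. In Section 1 we prove a stochastic comparison for penalized suprema, Theorem 1.4. It has the following consequence.

*Let $K\subset\mathbb R^N$ be compact, convex and symmetric, let $\|T\|\le1$ and $r\ge0$. Then for every rotation invariant measure $\mu$ and every $c\in\mathbb R$,*
$$\mu(TK+rB_2^N)\le\mu(K+rB_2^N),\qquad \mu\{h_{TK\cap rB_2^N}\ge c\}\le\mu\{h_{K\cap rB_2^N}\ge c\}.$$

The second inequality is a localized Sudakov–Fernique inequality. Unlike the classical one, it fails without convexity or without symmetry.

In Section 2 we show that the Grassmann angles of a pointed convex cone decrease when the cone is contracted in directions in which it is symmetric (Theorem 2.3). The proof uses a spectral gap on convex hypersurfaces of the sphere. From this we obtain our main result, Theorem 2.6.

*Let $K$ and $T$ be as above, let $1\le m<N$, and let $E$ be a random subspace of codimension $m$. Then for $1\le j\le N-m$,*
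$$\mathbb E\,V_j(TK\cap E)\le\mathbb E\,V_j(K\cap E).$$

In Section 3 we return to bodies with a prescribed section. Theorems 3.1 and 3.2 show that the cylinder is extremal. This gives the best constant, in all dimensions and for all intrinsic volumes, in the passage from one section to random ones. As an application we deduce Theorem 3.3: for a symmetric body, $m\ge\max(k,1)$ and $t\ge1$,
$$\operatorname{diam}(K\cap E)\le \frac{140\,t\sqrt m}{m-k+1}\,w(K\cap E_0)$$
with probability at least $1-t^{-(m-k+1)}$. We also show by an example that the distribution of the diameter itself does not obey an exact comparison with the cylinder.

We end with notation. The Euclidean norm and unit ball are $|\cdot|$ and $B_2^N$, and $|\cdot|$ also denotes volume. A convex body is a compact convex set with non-empty interior, and $K$ is symmetric if $K=-K$. A contraction is a linear map of Euclidean operator norm at most one. We write $h_K$ for the support function, $V_j$ for the $j$-th intrinsic volume, and $w(K)=\mathbb E\,h_K(g)$ for the Gaussian width, where $g$ is a standard Gaussian vector.

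By $G_m$ we denote a matrix with $m$ rows and independent $N(0,1)$ entries. Random subspaces are Haar distributed, so in codimension $m$ we may take $E=\ker G_m$. The length of a standard Gaussian vector in $\mathbb R^m$ is denoted by $\chi_m$, and
$$b_{m,j}=\mathbb E\chi_m^j=2^{j/2}\,\frac{\Gamma((m+j)/2)}{\Gamma(m/2)},\qquad b_m=b_{m,1},\qquad b_0=0 .$$
Finally, $X\preceq Y$ means that $\mathbb P\{X\ge c\}\le\mathbb P\{Y\ge c\}$ for all $c$. This relation is preserved by convergence in distribution.

## 1 Results on neighbourhoods and localized suprema

In this section $\psi:\mathbb R\to[0,\infty]$ is even, convex and lower semicontinuous, with $\psi(0)=0$. For a symmetric compact convex set $K\subset\mathbb R^N$ put
$$F_K(y)=\max_{x\in K}\big(\langle y,x\rangle-\psi(|x|)\big).\tag{1.1}$$
We shall need Anderson's inequality [A] in two forms.

**Lemma 1.1** *Let $M\subset\mathbb R^N$ be convex and symmetric.*

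(i) *If $U\ge0$ is an even integrable function with convex superlevel sets, then $\int_MU(y+z)\,dy\le\int_MU(y)\,dy$ for every $z$.*

(ii) *If $T$ is a contraction, then $\mathbb P\{Tg\in M\}\ge\mathbb P\{g\in M\}$.*

In the spirit of [FJP], we use the first form infinitesimally.

**Lemma 1.2** *Let $M$ be a symmetric convex body with $C^1$ boundary and outer unit normal $\nu$. Let $f$ be an even convex Lipschitz function which tends to infinity at infinity and is differentiable at every point of $\partial M$. Then for every continuous compactly supported $\eta:\mathbb R\to[0,\infty)$,*
$$\int_{\partial M}\eta(f)\,\partial_1f\;\nu_1\ \ge\ 0 .$$

**Proof:** The function $U(y)=\int_{f(y)}^\infty\eta$ is Lipschitz and satisfies the assumptions of Lemma 1.1(i). Hence $I(s)=\int_MU(y+se_1)\,dy$ is maximal at $s=0$. Integration along chords parallel to $e_1$ gives
$$I'(s)=\int_{\partial M}U(y+se_1)\,\nu_1 .$$
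By dominated convergence, $I''(0)$ exists and equals $-\int_{\partial M}\eta(f)\,\partial_1f\,\nu_1$. At a maximum it is non-positive. □

We call $\psi$ *regular* if it is finite, $C^1$ and strictly convex, and $\psi(t)/t\to\infty$ as $t\to\infty$. Then $\Psi(x)=\psi(|x|)$ is $C^1$ and strictly convex, so the maximum in (1.1) is attained at a unique point $x(y)$. Set
$$u(y)=y-\nabla\Psi(x(y)).$$
The optimality condition says that $h_K(u(y))=\langle u(y),x(y)\rangle$.

We shall use the standard envelope theorem. A maximum over a fixed compact set, of a function which is continuous together with its derivative in the parameters, is differentiable wherever the maximizer is unique. Its derivative is obtained by freezing the maximizer. In particular, $F_K$ is $C^1$ and $\nabla F_K(y)=x(y)$.

The key observation is that, along each level set of $F_K$, the function $|y|^2/2$ agrees with a convex function whose gradient there is $u$.

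**Proposition 1.3** *Let $K$ be a symmetric convex body, let $\psi$ be regular and let $c>0$. Then $M=\{F_K\le c\}$ is a symmetric convex body with $C^1$ boundary and normal $\nu=x/|x|$. Moreover, there is a function $f$ as in Lemma 1.2 such that*
$$f(y)=|y|^2/2\quad\text{and}\quad\nabla f(y)=u(y)\qquad\text{for all }y\in\partial M .$$

**Proof:** The function $F_K$ is even and convex, vanishes at the origin and tends to infinity. If $x(y)=0$ then $F_K(y)=0$, so $\nabla F_K\ne0$ on $\{F_K=c\}$. This proves the first assertion.

The Legendre transform $\psi^*$ restricts to an increasing homeomorphism of $[0,\infty)$. For all $y,z\in\mathbb R^N$, with $x=x(y)$, Young's inequality gives
$$F_K(y)=\langle z,x\rangle+\langle y-z,x\rangle-\Psi(x)\le h_K(z)+\psi^*(|y-z|).\tag{1.2}$$
Equality forces $y-z=\nabla\Psi(x)$, that is, $z=u(y)$. Conversely, equality holds for this $z$ by the optimality condition.

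Let $W=\{h_K\le c\}$, a symmetric convex body. For $z\in W$ define $\rho(z)\ge0$ by $\psi^*(\rho(z))=c-h_K(z)$. Let $y\in\partial M$. By (1.2), $u(y)\in W$ and
$$|y-z|\ge\rho(z)\quad\text{for all }z\in W,\quad\text{with equality exactly for }z=u(y).\tag{1.3}$$
Now put
$$f(y)=\max_{z\in W}\Big(\langle y,z\rangle-\frac{|z|^2}2+\frac{\rho(z)^2}2\Big)=\frac{|y|^2}2-\frac12\min_{z\in W}\big(|y-z|^2-\rho(z)^2\big).$$
The first expression shows that $f$ is even, convex and Lipschitz, and tends to infinity. For $y\in\partial M$, the second expression and (1.3) show that $f(y)=|y|^2/2$ and that $u(y)$ is the unique maximizer. Therefore $f$ is differentiable at $y$, with gradient $u(y)$. □

We can now prove the main result of this section.

**Theorem 1.4** *Let $K\subset\mathbb R^N$ be a symmetric compact convex set, let $T$ be a contraction, and let $\xi$ be a rotation invariant random vector. Then, for every $\psi$ as in (1.1),*
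$$F_{TK}(\xi)\preceq F_K(\xi).$$

**Proof:** We begin with some reductions. The functions $\psi_n(t)=\min_s\big(\psi(s)+n(t-s)^2\big)$ are even, convex and $C^1$, and they increase to $\psi$. By compactness, the corresponding maxima in (1.1) converge pointwise, for both $K$ and $TK$. The same holds for the regular functions $\psi_n(t)+t^2/n$. So we may assume that $\psi$ is regular.

Then $F_K(y)$ is continuous in $K$ and $y$. We may therefore assume that $K$ is a body, that $T$ is invertible, and that $\xi$ has density $\eta(|y|^2/2)$ with $\eta$ continuous and compactly supported.

Orthogonal transformations of $K$ do not change the law of $F_K(\xi)$. By the singular value decomposition, it is enough to show that $F_{T_tK}(\xi)$ is stochastically non-decreasing in $t$, where $T_t=\operatorname{diag}(e^t,1,\dots,1)$. We have
$$F_{T_tK}(y)=\max_{x'\in K}\big(\langle y,T_tx'\rangle-\Psi(T_tx')\big).$$
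By the envelope theorem this function is $C^1$ in $(t,y)$. Its $t$-derivative is $u_1x_1$ and its $y$-gradient is $x$, where $x=x(y)$ and $u=u(y)$ refer to the body $T_tK$.

Fix $c>0$ and let $M_t=\{F_{T_tK}\le c\}$. The boundary of $M_t$ moves with outer normal speed $-u_1x_1/|x|=-u_1\nu_1$. Let $f$ be given by Proposition 1.3 for $T_tK$. Then, by Lemma 1.2,
$$\frac d{dt}\,\mathbb P\{\xi\in M_t\}=-\int_{\partial M_t}\eta(|y|^2/2)\,u_1\nu_1=-\int_{\partial M_t}\eta(f)\,\partial_1f\;\nu_1\le0 .$$
Since $c>0$ is arbitrary and $F_{T_tK}\ge0$, the theorem follows. □

**Corollary 1.5** *Let $K$, $T$ and $\xi$ be as in Theorem 1.4, and let $r\ge0$.*

(i) *$\mu(TK+rB_2^N)\le\mu(K+rB_2^N)$ for every rotation invariant, locally finite Borel measure $\mu$.*

(ii) *$h_{TK\cap rB_2^N}(\xi)\preceq h_{K\cap rB_2^N}(\xi)$. In particular, $w(TK\cap rB_2^N)\le w(K\cap rB_2^N)$.*

**Proof:** For $\psi(t)=t^2/2$ we have $2F_K(y)=|y|^2-\operatorname{dist}(y,K)^2$. Taking $\xi$ uniform on a sphere centred at the origin, we get (i) for that sphere. The general case follows by integration over the radius. For (ii), take $\psi=0$ on $[-r,r]$ and $\psi=\infty$ elsewhere. □

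**Remark.** For an orthogonal projection $P$, part (i) says that the neighbourhoods of $K$ have at least the spherical measure of those of $PK$. When $PK$ contains a Euclidean ball, Vershynin [V] derived an estimate of this kind from Gromov's isoperimetry of waists. Here $PK$ is arbitrary and no topology is needed.

**Remark.** Both assumptions on $K$ are essential. In $\mathbb R^{n+1}$, let $z_i=\lambda e_0+e_i$ for $1\le i\le n$, and let $P$ be the orthogonal projection onto $e_0^\perp$. Take for $K$ either the symmetric star-shaped set $\bigcup_i[-z_i,z_i]$ or the convex set $\operatorname{conv}(0,z_1,\dots,z_n)$. For large $\lambda$ we have $w(K\cap B_2^{n+1})\le1$, whereas $w(PK\cap B_2^{n+1})$ is of order $\sqrt{\log n}$.

## 2 Intrinsic volumes of random sections

We first work with cones, and pass to convex bodies at the end of the section. Let $C\ne\{0\}$ be a closed convex cone in $\mathbb R^n$ which is pointed, that is, contains no line. Its Grassmann angles are
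$$\alpha_m(C)=\mathbb P\big\{C\cap\ker G_m\ne\{0\}\big\},\qquad m\ge1 .$$
They do not change when $\mathbb R^n$ is embedded isometrically in a larger space. The spherical Crofton formula ([SW], Section 6.5) states that
$$\alpha_m(C)=2\big(v_{m+1}(C)+v_{m+3}(C)+\cdots\big),\tag{2.1}$$
where $v_0,\dots,v_n$ are the conic intrinsic volumes. These, and hence $\alpha_m$, are continuous in $C\cap S^{n-1}$ for the Hausdorff metric.

Put $d=n-2$. We call $C$ *smooth* if $\Sigma=\partial C\cap S^{n-1}$ is a closed $C^\infty$ hypersurface of the sphere with positive principal curvatures $\kappa_1,\dots,\kappa_d$. Let $\nu$ be the outer unit normal of $\Sigma$ in the sphere and $A=d\nu$ the shape operator. Let $\sigma_i=\sigma_i(A)$ be the $i$-th elementary symmetric function of the principal curvatures, with $\sigma_0=1$ and $\sigma_{-1}=0$.

The following variation formula is known (see [So]). We recall its derivation in order to fix the index.

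**Lemma 2.1** *Let $1\le m\le d$, and let $C_t$ be a smooth family of smooth cones such that $\Sigma_t$ moves with outer normal speed $\varphi$. Then*
$$\frac d{dt}\,\alpha_m(C_t)=c_{d,m}\int_{\Sigma_t}\sigma_{d+1-m}\,\varphi,\qquad c_{d,m}>0 .$$

**Proof:** Let $\omega_i$ be the surface measure of $S^{i-1}$. The spherical Steiner formula gives
$$v_{d+1-i}=\frac1{\omega_{i+1}\,\omega_{d+1-i}}\int_\Sigma\sigma_i\qquad(0\le i\le d),$$
while $v_{d+2}$ is the normalized measure of $C\cap S^{n-1}$. So $\frac d{dt}v_{d+2}=\omega_{d+2}^{-1}\int\varphi$. Reilly's formula [R] reads
$$\frac d{dt}\int_{\Sigma_t}\sigma_i=\int_{\Sigma_t}\big((i+1)\sigma_{i+1}-(d-i+1)\sigma_{i-1}\big)\varphi .$$
Since $\omega_{i+2}=2\pi\omega_i/i$, the derivative of the sum in (2.1) telescopes. Only the term with $\sigma_{d+1-m}$ remains, with coefficient $c_{d,m}=2(d+1-m)/(\omega_{d+1-m}\,\omega_{m+1})$. □

Fix $0\le r\le d-2$. The Newton tensor $P_r$ is diagonal in a principal frame. Its $i$-th eigenvalue is the $r$-th elementary symmetric function of the curvatures other than $\kappa_i$. Thus $P_r$ is positive definite and
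$$\operatorname{tr}P_r=(d-r)\sigma_r,\qquad\operatorname{tr}(P_rA)=(r+1)\sigma_{r+1}.\tag{2.2}$$
It is divergence free [R], so
$$Lf:=\operatorname{tr}(P_r\nabla^2f)=\operatorname{div}(P_r\nabla f).$$

For $r=0$ the next proposition is a case of Lichnerowicz's theorem. Its proof combines a Bochner formula with Alexandrov's inequality for mixed discriminants. This is the method of Shenfeld and van Handel [SvH], and a related inequality for Euclidean hypersurfaces appears in [HI]. Fu and Wang [FW] have used the Alexandrov–Fenchel inequality in the conic setting to prove log-concavity of the $v_i$.

**Proposition 2.2** *Let $C$ be a smooth cone and let $0\le r\le d-2$. Every smooth function $f$ on $\Sigma$ with $\int_\Sigma\sigma_rf=0$ satisfies*
$$\int_\Sigma\langle P_r\nabla f,\nabla f\rangle\ge(d-r)\int_\Sigma\sigma_rf^2 .$$

**Proof:** For symmetric tensors $X,Y$ on $\Sigma$ let
$$Q(X,Y)=\partial_s\partial_t\big|_{s=t=0}\,\sigma_{r+2}(A+sX+tY)=\sum Q^{ij}_{kl}X_{ik}Y_{jl},$$
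where, in terms of the generalized Kronecker symbol,
$$Q^{ij}_{kl}=\frac1{r!}\sum\delta^{\,i\,j\,a_1\dots a_r}_{\,k\,l\,b_1\dots b_r}A_{a_1b_1}\cdots A_{a_rb_r}.$$
By the Codazzi equation, $\nabla_kA_{ab}$ is symmetric in $k$ and $b$. Hence $\sum_k\nabla_kQ^{ij}_{kl}=0$.

In a principal frame, $Q^{ii}_{kl}=0$, and for $i\ne j$,
$$Q^{ij}_{kl}=s_{ij}(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}).$$
Here $s_{ij}>0$ is the $r$-th elementary symmetric function of the curvatures other than $\kappa_i$ and $\kappa_j$. Counting terms gives $\sum_{j\ne i}s_{ij}=(d-1-r)(P_r)_{ii}$. Therefore
$$Q(\nabla^2f,I)=(d-1-r)Lf,\qquad Q(I,I)=(d-1-r)(d-r)\sigma_r .$$

The form $Q(X,Y)$ is a positive multiple of the mixed discriminant of $X$, $Y$, $r$ copies of $A$ and $d-2-r$ copies of $I$. Since $A$ is positive definite, Alexandrov's inequality ([S], Section 5.5) gives $Q(X,I)^2\ge Q(X,X)\,Q(I,I)$ for every symmetric $X$. Thus, for every smooth $f$,
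$$Q(\nabla^2f,\nabla^2f)\le\frac{d-1-r}{d-r}\cdot\frac{(Lf)^2}{\sigma_r}.\tag{2.3}$$

On the other hand, integration by parts gives
$$\int Q(\nabla^2f,\nabla^2f)=-\int\sum Q^{ij}_{kl}\,\nabla_if\;\nabla_k\nabla_l\nabla_jf .$$
We evaluate the last integrand at each point in a principal frame. For $i\ne j$, the Ricci identity and the Gauss equation yield
$$\nabla_j\nabla_i\nabla_jf-\nabla_i\nabla_j\nabla_jf=(1+\kappa_i\kappa_j)\nabla_if .$$
Consequently,
$$\int Q(\nabla^2f,\nabla^2f)=\int\sum_{i\ne j}s_{ij}(1+\kappa_i\kappa_j)(\nabla_if)^2\ge(d-1-r)\int\langle P_r\nabla f,\nabla f\rangle .$$
Since $d-1-r>0$, this and (2.3) imply
$$\int\frac{(Lf)^2}{\sigma_r}\ge(d-r)\int\langle P_r\nabla f,\nabla f\rangle .\tag{2.4}$$

The operator $-\sigma_r^{-1}L$ is elliptic, non-negative and self-adjoint in $L^2(\Sigma,\sigma_r)$, so it has an orthonormal basis of smooth eigenfunctions. As $\Sigma$ is connected, its kernel consists of the constants. Applied to an eigenfunction with eigenvalue $\lambda$, inequality (2.4) reads $\lambda^2\ge(d-r)\lambda$. Hence every non-zero eigenvalue is at least $d-r$. □

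**Theorem 2.3** *Let $C\ne\{0\}$ be a pointed closed convex cone in $\mathbb R^N\times\mathbb R^l$ which is invariant under $J(x,y)=(-x,y)$. Let $T$ be a contraction of $\mathbb R^N$, and put $\hat T(x,y)=(Tx,y)$. Then $\hat TC$ is a pointed closed convex cone and*
$$\alpha_m(\hat TC)\le\alpha_m(C)\qquad\text{for all }m\ge1 .$$

**Proof:** Choose a vector $e$ with $\langle e,\cdot\rangle>0$ on $C\setminus\{0\}$. Replacing $e$ by $e+Je$, we may assume that $e\in\mathbb R^l$. The hyperplane $H=\{\langle e,\cdot\rangle=1\}$ is then mapped into itself by $J$ and $\hat T$. The set $D=C\cap H$ is compact, and $\hat TC$ is the cone over $\hat TD\subset H$. So $\hat TC$ is closed and pointed.

Let first $m=1$. We have $1-\alpha_1(C)=2\,\mathbb P\{h_D(g',g'')<0\}$, where $g'\in\mathbb R^N$ and $g''\in\mathbb R^l$ are independent standard Gaussian vectors. For fixed $g''$, this event says that $g'$ belongs to a certain symmetric convex set. The corresponding event for $\hat TC$ says that $T^*g'$ belongs to the same set. So Lemma 1.1(ii) applies.

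Now let $m\ge2$. Increasing $l$, we may assume that $d=N+l-2\ge m$. By continuity we may assume that $T$ is invertible and $C$ is smooth. Indeed, $D$ can be approximated in $H$ by bodies $D'$ with $C^\infty$ boundary of positive curvature ([S], Section 3.4). The bodies $(D'+JD')/2$ have the same properties and are $J$-invariant.

Orthogonal maps of $\mathbb R^N$ commute with $J$ and preserve $\alpha_m$. As in Theorem 1.4, it therefore suffices to show that $\alpha_m(C_t)$ is non-decreasing, where $C_t=\operatorname{diag}(e^t,1,\dots,1)\,C$. Each $C_t$ is smooth and $J$-invariant.

A point $p\in\Sigma_t$ moves on the sphere with velocity $p_1e_1-p_1^2p$, whose normal component is $p_1\nu_1$. Put $r=d-m$, so that $0\le r\le d-2$. By Lemma 2.1,
$$\frac d{dt}\,\alpha_m(C_t)=c_{d,m}\int_{\Sigma_t}\sigma_{r+1}\,p_1\nu_1 .$$
Let $f(p)=p_1$ on $\Sigma_t$. Then $\nabla^2f=-fI-\nu_1A$, so by (2.2),
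$$Lf=-(d-r)\sigma_rf-(r+1)\sigma_{r+1}\nu_1 .$$
Multiplying by $f$ and integrating, we get
$$(r+1)\int\sigma_{r+1}\,p_1\nu_1=\int\langle P_r\nabla f,\nabla f\rangle-(d-r)\int\sigma_rf^2 .$$
The isometry $J$ of $\Sigma_t$ preserves $\sigma_r$ and changes the sign of $f$. Hence $\int\sigma_rf=0$, and the right-hand side is non-negative by Proposition 2.2. □

Grassmann angles can be read as absorption probabilities of Gaussian images (see [GKZ]). In this language we obtain the following corollary.

**Corollary 2.4** *Let $K\subset\mathbb R^N$ be a symmetric compact convex set, let $T$ be a contraction, and let $K'\subset\mathbb R^l$ be any non-empty compact convex set. If $G_m$ and $G_m'$ are independent, then*
$$\mathbb P\{G_mTK\cap G_m'K'\ne\emptyset\}\le\mathbb P\{G_mK\cap G_m'K'\ne\emptyset\}.$$

**Proof:** If $0\in K'$, both sides equal one. Otherwise apply Theorem 2.3 to the cone generated by $K\times(-K')$. □

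For a convex set $K$ define
$$p_m(K)=\mathbb P\{z\in G_mK\},$$
where $z$ is a standard Gaussian vector in $\mathbb R^m$, independent of $G_m$. Taking for $K'$ a single unit vector, we get
$$p_m(TK)\le p_m(K)\tag{2.5}$$
for $K$ and $T$ as in the corollary.

To relate $p_m$ to central sections we use Tsirelson's formula [Ts]: for every compact convex set $D$,
$$\mathbb E\,|G_jD|=\frac{j!\,|B_2^j|}{(2\pi)^{j/2}}\,V_j(D).\tag{2.6}$$

**Lemma 2.5** *Let $K\subset\mathbb R^N$ be a symmetric compact convex set, let $1\le m<N$ and $1\le j\le N-m$, and let $E$ be a random subspace of codimension $m$. Then*
$$\mathbb E\,V_j(K\cap E)=\frac{(2\pi)^{j/2}}{(j-1)!}\,b_{m,j}\int_0^\infty s^{j-1}\,p_{m+j}(K/s)\,ds .\tag{2.7}$$
*Moreover, if $E$, $g$ and $\chi_{m+1}$ are independent, then for $s>0$,*
$$p_{m+1}(K/s)=\mathbb P\{h_{K\cap E}(g)\ge s\,\chi_{m+1}\}.\tag{2.8}$$

**Proof:** For a fixed vector $z$, the probability that $sz\in G_{m+j}K$ depends only on $s|z|$. We may therefore replace $z$ by $\chi_{m+j}\cdot(0,\theta)\in\mathbb R^m\times\mathbb R^j$, with $\theta$ uniform on $S^{j-1}$ and independent of everything else.

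Split $G_{m+j}$ into independent blocks $G_m$ and $G_j$, and put $E=\ker G_m$. The event becomes
$$s\,\chi_{m+j}\,\theta\in G_j(K\cap E).$$
For $j=1$ this gives (2.8). In general it says that $s\le\rho(\theta)/\chi_{m+j}$, where $\rho$ is the radial function of $G_j(K\cap E)$. Hence
$$j\int_0^\infty s^{j-1}p_{m+j}(K/s)\,ds=\mathbb E\chi_{m+j}^{-j}\cdot\mathbb E\rho(\theta)^j=\frac1{b_{m,j}}\cdot\frac{\mathbb E\,|G_j(K\cap E)|}{|B_2^j|}.$$
It remains to apply (2.6) conditionally on $E$. □

**Theorem 2.6** *Let $K\subset\mathbb R^N$ be a symmetric compact convex set and let $T$ be a contraction. Let $1\le m<N$, and let $E$ be a random subspace of codimension $m$. Then for every $1\le j\le N-m$,*
$$\mathbb E\,V_j(TK\cap E)\le\mathbb E\,V_j(K\cap E).$$
*In particular, $\mathbb E\,w(TK\cap E)\le\mathbb E\,w(K\cap E)$.*

**Proof:** Apply (2.5) to the sets $K/s$ and use (2.7). For the last assertion, recall that $V_1=\sqrt{2\pi}\,w$. □

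## 3 From one section to random sections

Throughout this section $K\subset\mathbb R^N$ is a symmetric convex body and $E_0$ is a subspace of codimension $k$, where $0\le k<N$. We set
$$K_0=K\cap E_0,\qquad Z=E_0^\perp+K_0 .$$
We first show that the cylinder $Z$ dominates $K$ in the sense of each of the preceding sections.

**Theorem 3.1** (i) *For every $r>0$ and every rotation invariant random vector $\xi$ we have $h_{K\cap rB_2^N}(\xi)\preceq h_{Z\cap rB_2^N}(\xi)$. In particular,*
$$w(K\cap rB_2^N)\le r\,b_k+w(K_0\cap rB_2^N).\tag{3.1}$$

(ii) *For every $m>k$ we have $p_m(K)\le p_m(Z)=p_{m-k}(K_0)$.*

**Proof:** For integers $\lambda\ge1$ put
$$K_\lambda=\{\lambda x+y:\ x\in E_0^\perp,\ y\in E_0,\ x+y\in K\}.$$
The body $K$ is the image of $K_\lambda$ under a contraction. Since $K$ is closed, every limit of points of $K_\lambda$ along a sequence $\lambda\to\infty$ belongs to $Z$.

By compactness it follows that $\limsup_\lambda h_{K_\lambda\cap rB_2^N}\le h_{Z\cap rB_2^N}$ pointwise. Corollary 1.5(ii) and Fatou's lemma give the first assertion of (i). Inequality (3.1) then follows from
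$$Z\cap rB_2^N\subset(E_0^\perp\cap rB_2^N)+(K_0\cap rB_2^N).$$

For (ii), note that $G_m$ is almost surely injective on $E_0^\perp$. Suppose that $z=G_m(\lambda x_\lambda+y_\lambda)$ with $x_\lambda+y_\lambda\in K$, for infinitely many $\lambda$. The vectors $y_\lambda$ are bounded, and hence so are the vectors $\lambda x_\lambda$. Passing to a limit, we get $z\in G_mZ$. By (2.5) and Fatou's lemma,
$$p_m(K)\le\limsup_\lambda p_m(K_\lambda)\le p_m(Z).$$

Finally, condition on the restriction of $G_m$ to $E_0^\perp$. Let $P$ be the orthogonal projection of $\mathbb R^m$ with kernel $G_mE_0^\perp$; it has rank $m-k$. Then $z\in G_mZ$ if and only if $Pz\in PG_mK_0$. Since $z$ and the restriction of $G_m$ to $E_0$ are independent of $P$, this event has probability $p_{m-k}(K_0)$. □

This solves the extremal problem for all intrinsic volumes.

**Theorem 3.2** *Let $k<m<N$ and $1\le j\le N-m$. Let $E$ be a random $(N-m)$-dimensional subspace of $\mathbb R^N$, and let $E'$ be a random subspace of $E_0$ of the same dimension. Then*
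$$\mathbb E\,V_j(K\cap E)\le\frac{b_{m,j}}{b_{m-k,j}}\ \mathbb E\,V_j(K_0\cap E').$$
*For every prescribed section $K_0$, the right-hand side is the supremum of the left-hand side over all symmetric convex bodies $K$ with $K\cap E_0=K_0$.*

**Proof:** By Theorem 3.1(ii), $p_{m+j}(K/s)\le p_{m-k+j}(K_0/s)$ for all $s>0$. Apply (2.7) to $K$ in $\mathbb R^N$, and to $K_0$ in $E_0$ with codimension $m-k$. This gives the inequality.

For the bodies $Z_\lambda=(E_0^\perp\cap\lambda B_2^N)+K_0$, the numbers $p_{m+j}(Z_\lambda/s)$ increase to $p_{m+j}(Z/s)=p_{m-k+j}(K_0/s)$ as $\lambda\to\infty$. By monotone convergence, equality holds in the limit. □

For example, since $\sqrt{2n/\pi}\le b_n\le\sqrt n$, the case $j=1$ gives
$$\mathbb E\,w(K\cap E)\le\sqrt{\frac{\pi m}{2(m-k)}}\ \min_{\operatorname{codim}E_0=k}w(K\cap E_0).$$

We now pass to diameters, and use two further known facts. The first is the Chevet–McMullen inequality $V_q\le V_1^q/q!$ (see [Mc]). By (2.6) it reads
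$$\mathbb E\,|G_qD|\le|B_2^q|\,w(D)^q.\tag{3.2}$$
The second follows from Gordon's inequality [G] and Gaussian concentration: if $S\subset S^{N-1}$ is closed and $w(S)\le b_m-t$ with $t>0$, then $\ker G_m$ meets $S$ with probability at most $e^{-t^2/2}$.

**Theorem 3.3** *Let $\max(k,1)\le m<N$, put $q=m-k+1$, and let $E$ be a random subspace of codimension $m$.*

(i) *For every $t\ge1$,*
$$\mathbb P\Big\{\operatorname{diam}(K\cap E)>140\,t\,\frac{\sqrt m}{q}\,w(K_0)\Big\}\le t^{-q}.$$

(ii) *For every $0<t<b_m-b_k$,*
$$\mathbb P\Big\{\operatorname{diam}(K\cap E)>\frac{2\,w(K_0)}{b_m-b_k-t}\Big\}\le e^{-t^2/2}.$$

**Proof:** Let $R=\frac12\operatorname{diam}(K\cap E)$. Fix $\rho>0$ and put $s=\rho\sqrt q/(2\sqrt m)$. Given $E$, there is a unit vector $\theta$ such that $h_{K\cap E}(g)\ge R\,|\langle g,\theta\rangle|$. Hence, by (2.8),
$$p_{m+1}(K/s)\ge\mathbb P\{R\ge\rho\}\;\mathbb P\{|g_1|\ge\sqrt q\}\;\mathbb P\{\chi_{m+1}\le2\sqrt m\}.$$
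The last factor is at least $1/2$ by Markov's inequality. The middle factor is at least
$$\sqrt{2/\pi}\,e^{-(\sqrt q+1)^2/2}\ge\sqrt{2/\pi}\,e^{-2q}.$$
Therefore $p_{m+1}(K/s)\ge e^{-3q}\,\mathbb P\{R\ge\rho\}$.

In the other direction, we use Theorem 3.1(ii), the bound $(2\pi)^{-q/2}$ for the Gaussian density, (3.2), and $|B_2^q|\le(2\pi e/q)^{q/2}$. They give
$$p_{m+1}(K/s)\le p_q(K_0/s)\le\frac{\mathbb E\,|G_qK_0|}{(2\pi)^{q/2}s^q}\le\Big(\frac{\sqrt e\,w(K_0)}{s\sqrt q}\Big)^q .$$
Thus
$$\mathbb P\{R\ge\rho\}\le\Big(\frac{2e^{7/2}\sqrt m\,w(K_0)}{q\rho}\Big)^q,$$
and (i) follows because $2e^{7/2}<70$.

For (ii), let $r=w(K_0)/(b_m-b_k-t)$ and $S=S^{N-1}\cap(K/r)$. We may assume that $S\ne\emptyset$. By (3.1),
$$w(S)\le b_k+w(K_0)/r=b_m-t .$$
So with probability at least $1-e^{-t^2/2}$ the subspace $E$ misses $S$, and then $R<r$. □

**Remark.** For $k=0$, part (ii) is Gordon's form of the low $M^*$-estimate. For symmetric bodies, and up to absolute constants, part (i) replaces the projection in Theorem 1.1 of [GLTV] by the section.

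If $K_0\subset aB_2^N$, then $w(K_0)\le a\sqrt N$. Taking $t=2$ in (i), we get the bound $280\,a\sqrt{mN}/q$ with probability at least $1-2^{-q}$, including when $m=k$. Taking $t=e^{m/(2q)}$, we get the bound $140\,a\,e^{m/q}\sqrt{N/m}$ with probability at least $1-e^{-m/2}$. This implies (0.1), up to the value of $C$.

The diameter is treated differently from the intrinsic volumes for a reason: its distribution is not dominated by that for the cylinder.

**Proposition 3.4** *There are a symmetric convex body $K\subset\mathbb R^3$ and a plane $E_0$ such that a random plane $E$ through the origin satisfies*
$$\mathbb P\{\operatorname{diam}(K\cap E)\ge2\}>\mathbb P\{\operatorname{diam}(Z\cap E)\ge2\}.$$

**Proof:** Let $K=\{x:|x_+|+|x_-|\le1\}$, where $x_\pm$ are the coordinatewise positive and negative parts. Let $e=(1,1,1)/\sqrt3$ and $E_0=e^\perp$. The body $K$ contains all unit vectors of the positive octant, and $E$ contains such a vector with probability $3/4$.

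Up to sign, scaling and the order of coordinates, a non-zero vector of $E_0$ has the form $(1,-s,s-1)$ with $0\le s\le1$. For this vector $|x_+|=1$ and $|x_-|=\beta\in[1/\sqrt2,1]$. Hence $K_0\subset aB_2^3$, where
$$a=\max_{1/\sqrt2\le\beta\le1}\frac{\sqrt{1+\beta^2}}{1+\beta}=\frac{\sqrt3}{1+\sqrt2}<\frac34 .$$
If $E=\theta^\perp$ with $|\theta|=1$, then $\operatorname{diam}(Z\cap E)\le2a/|\langle\theta,e\rangle|$. Since $|\langle\theta,e\rangle|$ is uniform on $[0,1]$, the probability for $Z$ is at most $a$. □

We finish with a question that we have not been able to answer. Let $K$ be a symmetric convex body, $T$ a contraction and $U$ a Haar orthogonal matrix. Is it true that
$$\mathbb P\{TK\cap UD\ne\emptyset\}\le\mathbb P\{K\cap UD\ne\emptyset\}$$
for every closed convex set $D$? Theorem 1.4 proves this for the sets $D=\{x:\langle y,x\rangle-\psi(|x|)\ge c\}$, which include all balls and half-spaces. Inequality (2.5) proves it for affine subspaces, but only after a particular averaging over their distance from the origin.
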